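# PRICING AND INVENTORY CONTROL WITH A SPEED LIMIT ON PRICES

Claude

*Autonomous unpublished manuscript*

A firm with limited production capacity may raise its price by at most $\delta^+$, and lower it by at most $\delta^-$, per period. We determine what this restricted freedom adds to long-run average profit. We assume linear demand, additive light-tailed noise with a continuous density on a half-line, linear holding and backlogging costs, and an interior best fixed price. Let $\beta$ be the fraction of periods in which capacity binds at that price. Three regimes arise as $\delta\to0$. If $(\delta^+,\delta^-)=(\delta,\kappa\delta)$ with $\kappa>\beta/(1-\beta)$, the gain over the best fixed price is $A_0\delta-\Theta(\delta^2)$. If $0<\kappa<\beta/(1-\beta)$, it is $A_1\delta-A_2\delta^{3/2}+o(\delta^{3/2})$. If only markdowns are limited, it is asymptotic to $A_3\delta\log^2(1/\delta)$. We give formulas for the four constants and simple strategies that attain them. Under any strategy that is optimal to these orders, the root mean square distance from the best fixed price is of order $\delta$, $\delta^{3/4}$ and $\delta^{1/2+o(1)}$, respectively. Tightening the limit on markdowns can therefore make prices more dispersed. Finally, when capacity is scarce and both inventory cost rates are of order $h\to0$, we find the order of the profit loss for all limits.

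*Subject classifications:* Inventory/production: stochastic, capacitated. Marketing: pricing.

---

This paper asks how much a firm gains from dynamic pricing when its price can move only a little from one period to the next.

Such restrictions are often one-sided. A contract or a regulator may cap price increases, while a firm may cap its own markdowns to protect a brand. Federgruen and Heching (1999) study two extremes: prices that move freely, and prices that can never rise. Their Theorem 8 shows that in the second case a fixed price maximizes long-run average profit. Their §6 names two further restrictions, one on order sizes and one on price changes, and develops only the first.

The two restrictions belong together. With unlimited capacity and stationary data, the firm restores its base stock in every period and has no lasting reason to change its price. With limited capacity, backlogs persist and price changes are valuable. We ask what happens between the two extremes in this case. What is a small right to mark up worth? Is a small right to mark down worth the same? How fast must the price move for dynamic pricing to be effective?

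We answer these questions for linear demand with additive noise, under Assumptions 1 and 2 below. One increasing function $\phi$, computed from the fixed price system, measures the value of a price move. An exact identity expresses the profit of every strategy in terms of $\phi$. For small limits it leads to the following results.

(i) If markups are limited to $\delta$ and markdowns may be sufficiently faster, a sawtooth strategy is optimal to within $O(\delta^2)$. It raises the price while capacity binds and lowers it when capacity is slack.

(ii) Below a critical ratio of the two limits, the price can no longer be brought back at no cost, and it wanders. The profit acquires a term of order $\delta^{3/2}$, whose coefficient we identify. Price dispersion grows from order $\delta$ to order $\delta^{3/4}$.

(iii) If only markdowns are limited, the gain is of order $\delta\log^2(1/\delta)$, so the two one-sided restrictions are not mirror images. The gain is earned by rare upward jumps followed by slow declines.

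We also treat arbitrary limits when capacity is scarce and inventory cost rates are of order $h\to0$. With $\delta$ the smaller limit, the loss relative to the deterministic optimum is of order $\min\{h^{1/2},\,h^{2/3}+h\delta^{-1/3}\}$.

Pricing with limited production capacity goes back at least to Li (1988); see also Allon and Zeevi (2011). At a fixed price, a modified base stock policy is optimal (Federgruen and Zipkin 1986), and its shortfall is a reflected random walk (Tayur 1993). Çelik et al. (2009) and Chen et al. (2011) attach costs to price adjustments and study optimal policies and heuristics. Yu et al. (2022) limit the speed of prices in a ridesharing model, and Denter (2026) studies a ban on markups in a two-period model. The closest quantitative results concern queues. Kim and Randhawa (2018) show that dynamic pricing reduces the loss in a market of size $n$ from order $n^{1/2}$ to order $n^{1/3}$; see also Qu and Varma (2026). Our exponents $1/2$ and $2/3$ are the counterparts of theirs. We know of no earlier result on how the value of dynamic pricing in a stochastic inventory system depends on a speed limit.

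Several tools are borrowed. Our identity is a first-order duality argument of the kind used by Brown and Smith (2014). Zheng et al. (2018) develop related expansions for Markov chains whose parameters change slowly and exogenously. The second-order argument resembles small transaction cost asymptotics (Soner and Touzi 2013), and one moment bound follows Hajek (1982).

Section 1 states the model and §2 derives the profit identity. Section 3 treats small limits and §4 treats scarce capacity. The longer proofs are in the Appendix.

## 1. THE MODEL

In period $t=0,1,\dots$ the firm raises its inventory from $x_t$ to $y_t$ and sets a price $p_t\in[p_{\min},p_{\max}]$. For $t\ge1$ it must respect

$$0\le y_t-x_t\le b,\qquad -\delta^-\le p_t-p_{t-1}\le\delta^+ .$$

Demand is $D_t=a-p_t+\epsilon_t$, where the unit of product is chosen to make the slope one. Excess demand is backlogged, so $x_{t+1}=y_t-D_t$. The period's profit is $p_tD_t-c(y_t-x_t)-hx_{t+1}^+-\pi x_{t+1}^-$, with $h,\pi>0$.

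A strategy may use the whole history. Its profit is the lower limit of its expected time-average profit. Let $g(\delta^+,\delta^-)$ be the supremum of this profit over strategies and initial states $(p_0,y_0)$. Either limit may be infinite.

**Assumption 1.** *The $\epsilon_t$ are i.i.d. with mean zero. Their density $q$ is bounded and continuous on $\mathbb R$, and is positive exactly on a half-line $(\epsilon_{\min},\infty)$ with $a-p_{\max}+\epsilon_{\min}\ge0$. The set $\{s:\mathsf Ee^{s\epsilon}<\infty\}$ is open.*

A centered gamma distribution with shape parameter above one is an example. Let

$z_t=y_t-(a-p_t)$, the safety stock,

$i_t=b-(y_t-x_t)$, the idle capacity,

$R(p)=(p-c)(a-p)$,

$G(z)=\mathsf E[h(z-\epsilon)^++\pi(z-\epsilon)^-]$.

Then $G''=(h+\pi)q$ and $G(z)\ge\min(h,\pi)|z|$.

For a process $Z$ we write $\langle Z\rangle=T^{-1}\sum_{t=1}^T\mathsf EZ_t$. Relations between such averages hold up to terms that vanish as $T\to\infty$, and this limit is taken before any other. The letter $C$ denotes a positive constant that does not depend on $\delta$ and may change from line to line.

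Only strategies with finite profit need be considered. For these, $\langle|z|\rangle$ stays bounded. Since $\mathsf E|z_t-z_{t-1}|$ is bounded, it follows that $\mathsf E|z_T|=O(\sqrt T)$. The profit is therefore the lower limit of $\langle R(p)-G(z)\rangle$.

Fix a price $p$ with $a-p<b$, and order so as to bring the safety stock as close as possible to a level $z$. The shortfall below $z$ is a random walk with steps $a-p+\epsilon-b$, reflected at zero. If $W^p$ has its stationary distribution, the profit is $R(p)-\mathsf EG(z-W^p)$.

**Assumption 2.** *This fixed price profit attains its maximum $g_0$ at a pair $(p^*,z^*)$ with $p_{\min}<p^*<p_{\max}$.*

We call the system run at $(p^*,z^*)$ the *reference system*. Its mean spare capacity is $m=b-(a-p^*)>0$. With $\xi_t=\epsilon_{t-1}-m$, its shortfall and idle capacity are

$$W_0=0,\qquad W_t=(W_{t-1}+\xi_t)^+,\qquad i_t^0=(W_{t-1}+\xi_t)^-\in[0,b].$$

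The firm can compute $W_t$ from past demands, whatever prices it has charged.

Write $W=W^{p^*}$ and $\beta=\mathsf P(W>0)\in(0,1)$. Each $W_t$ is stochastically smaller than $W$. By Assumption 1, the equation $\mathsf Ee^{\eta\xi}=1$ has a root $\eta>0$ inside the domain of the moment generating function. The Cramér–Lundberg estimates (Asmussen 2003, Chapter XIII) give

$$C^{-1}e^{-\eta w}\le \mathsf P(W>w)\le e^{-\eta w},\qquad w\ge0. \tag{1}$$

The zeros $0=\tau_0<\tau_1<\cdots$ of $W_t$ cut time into i.i.d. *cycles*. The cycle length $N$ has an exponential moment and mean $1/(1-\beta)$. Let $n$ be the stationary number of periods since the last zero. For integrable $\Phi$,

$$\mathsf E\sum_{t=0}^{N-1}\Phi(W_t,t)=\mathsf EN\cdot\mathsf E\Phi(W,n). \tag{2}$$

The loss terms below are nonnegative and bounded by polynomials in $t$ and $W_t$. Also, $\mathsf P(|\tau_k/k-\mathsf EN|>\nu)$ decays exponentially in $k$ for every $\nu>0$. We may therefore compute their averages per period as averages per cycle divided by $\mathsf EN$.

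## 2. THE VALUE OF A PRICE MOVE

Put $f(w)=G(z^*-w)$. Let $\mathsf E_w$ refer to the shortfall started at $w$, with $N$ the first time $t\ge1$ at which it is zero. Define

$$\mu(w)=\mathsf E_w\sum_{t<N}f'(W_t),\qquad \theta=\mathsf E\mu(W),\qquad \phi(w)=\mathsf E_w\sum_{t<N}\bigl(\mu(W_t)-\theta\bigr).$$

Here $\mu(w)$ is the shadow price of capacity at shortfall $w$. The quantity $\phi(w)$ is the marginal advantage of making a permanent markup at shortfall $w$ rather than at shortfall zero.

**Lemma 1.** (a) *We have $\mu(0)=\phi(0)=0$ and $\theta=-R'(p^*)$. Moreover,*

$$\mu(w)-\mathsf E_w\mu(W_1)=f'(w),\qquad \phi(w)-\mathsf E_w\phi(W_1)=\mu(w)-\theta. \tag{3}$$

(b) *$\mu(w)=\pi w/m+O(1)$ and $\phi(w)=\pi w^2/(2m^2)+O(1+w)$.*

(c) *Both functions are continuous, with continuous positive derivatives on $(0,\infty)$. Also $f''(0)>0$, and $W$ has a continuous positive density on $(0,\infty)$.*

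**Proof.** See the Appendix.

We compare any strategy with the reference system driven by the same noise. Let

$$u_t=p_t-p^*,\qquad v_t=p_t-p_{t-1},\qquad \Delta_t=z_t-(z^*-W_t),$$

and abbreviate $\mu_t=\mu(W_t)$ and $\phi_t=\phi(W_t)$. Subtracting the two inventory balances gives

$$\Delta_t=\Delta_{t-1}+u_t+i_t^0-i_t. \tag{4}$$

Finally, let $B_t=f(W_t-\Delta_t)-f(W_t)+f'(W_t)\Delta_t$. Then $0\le B_t\le C\min(\Delta_t^2,|\Delta_t|)$.

**Theorem 1.** *Under Assumptions 1 and 2, every strategy with finite profit satisfies, for every constant $\ell$,*

$$\langle R(p)-G(z)\rangle=g_0+\langle(\phi-\ell)v\rangle-\langle u^2+B+\mu i\rangle. \tag{5}$$

*In particular, $g(\delta,\infty)\le g_0+\delta\,\mathsf E\phi(W)$ for all $\delta\ge0$.*

**Proof.** By Lemma 1(a),

$$R(p_t)-G(z_t)=R(p^*)-f(W_t)-\theta u_t-u_t^2+f'(W_t)\Delta_t-B_t .$$

The first two terms average to $g_0$. Since $\Delta_t$ is known in period $t$, (3) gives $\mathsf Ef'(W_t)\Delta_t=\mathsf E(\mu_t-\mu_{t+1})\Delta_t$. Sum by parts, and use (4) and $\mu_ti_t^0=0$:

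$$\langle f'(W)\Delta\rangle=\langle\mu u\rangle-\langle\mu i\rangle .$$

The boundary term is negligible. Indeed, $|\Delta_T|=O(T)$ surely and $\mathsf E|\Delta_T|=O(\sqrt T)$, so $\mathsf E\mu_{T+1}\Delta_T=O(T^{3/4})$ by Cauchy–Schwarz.

A second summation by parts, using the second equation in (3), gives $\langle(\mu-\theta)u\rangle=\langle\phi v\rangle$. Prices are bounded, so $\langle v\rangle=0$. This proves (5). For the last claim, take $\ell=0$ and use $\phi,\mu\ge0$. □

For $\delta=0$, the bound says that a fixed price is optimal when markups are forbidden, in agreement with Federgruen and Heching.

All strategies in §3 start at $(p^*,z^*)$ and share one *ordering rule*. Certain zeros of $W_t$, beginning with period 0, are designated as correction dates, and each has a target for $\Delta_t$. On a correction date, the firm chooses $i_t\in[0,b]$ to bring $\Delta_t$ as close as possible to the target. On all other dates it copies the reference order, $i_t=i_t^0$. Under this rule, $\mu_ti_t=0$ always.

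Let $r_k$ be the distance by which the $k$th target is missed, with $r_0=0$. Let $U_k$ be the sum of $|u_t|$ over the block of periods ending with the $k$th correction date, plus the absolute values of targets $k-1$ and $k$.

**Lemma 2.** *Suppose the correction dates are stopping times that cut $(\xi_t)$ into i.i.d. blocks, do not depend on a parameter $s$, and have spacings $L_k$ with an exponential moment. If $U_k\le sL_k^2$ for all $k$, then $\sup_k\mathsf Er_k^2=O(s^{9/4})$ as $s\to0$.*

**Proof.** See the Appendix.

## 3. SLOWLY MOVING PRICES

Assumptions 1 and 2 hold throughout this section, and $\delta\to0$ with all other data fixed. The critical ratio of the two limits is

$$\kappa_c=\frac{\beta}{1-\beta}=\mathsf EN-1 .$$

### 3.1. Limited Markups

Fix $\kappa\in(\kappa_c,\infty]$. The *sawtooth strategy* keeps a counter, with $Q_0=0$ and

$$Q_t=Q_{t-1}+1\ \text{ if }W_t>0,\qquad Q_t=(Q_{t-1}-\kappa)^+\ \text{ if }W_t=0 .$$

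It charges $p_t=\min(p^*+\delta Q_t,\,p_{\max})$. Its correction dates are the zeros of $Q_t$, with target zero.

**Theorem 2.** *Let $\kappa\in(\kappa_c,\infty]$ and $A_0=\mathsf E\phi(W)$.*

(a) *$g(\delta,\kappa\delta)=g_0+A_0\delta-\Theta(\delta^2)$, and the sawtooth strategy is within $O(\delta^2)$ of optimal.*

(b) *Any strategy within $O(\delta^2)$ of optimal has $\langle u^2\rangle=\Theta(\delta^2)$.*

**Proof.** By (5), a strategy falls short of $g_0+A_0\delta$ by

$$\langle\phi\,(\delta-v)+u^2+B+\mu i\rangle, \tag{6}$$

and each term is nonnegative. If $W_t>1$, then either $v_t\le\delta/2$, which costs at least $\phi(1)\delta/2$, or $u_t^2+u_{t-1}^2\ge\delta^2/8$. Hence (6) is at least $\delta^2/C$.

Now consider the sawtooth strategy. At the zeros of $W_t$, the counter is a reflected random walk with steps $N-1-\kappa$, whose mean is negative. The spacing $L$ of correction dates therefore has an exponential moment. For $\kappa=\infty$ it is simply $N$.

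Within a block, $|u_t|\le\delta L$. Thus $U_k\le\delta L_k^2$, and $|\Delta_t|\le r_{k-1}+\delta L_k^2$ from correction date $k-1$ until the next one. Lemma 2 gives $\langle u^2+B\rangle=O(\delta^2)$. The term $\phi_t(\delta-v_t)$ vanishes unless the price bound is reached. This requires $L\ge(p_{\max}-p^*)/\delta$, which has exponentially small probability. Part (a) follows.

If (6) is $O(\delta^2)$, then $\langle u^2\rangle=O(\delta^2)$, and only a fraction $O(\delta)$ of periods have both $W_t>1$ and $v_t\le\delta/2$. The alternative above then gives $\langle u^2\rangle\ge\delta^2/C$. □

### 3.2. Tight Limits in Both Directions

Now fix $\kappa\in(0,\kappa_c)$. The slack periods no longer suffice to undo the markups, so the firm must also mark down in some periods in which capacity binds.

Define $\bar w>0$ by $\mathsf P(W>\bar w)=\kappa/(1+\kappa)$, and put $\ell=\phi(\bar w)$. By Lemma 1(c), $\phi(W)$ has a continuous density near $\ell$, with a value $\rho>0$ at $\ell$. For real $\lambda$, let

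$$\psi_\lambda(w)=\begin{cases}1,&\phi(w)>\ell+\lambda,\\-\kappa,&\text{otherwise,}\end{cases}\qquad Y_\lambda=\sum_{t=1}^N\psi_\lambda(W_t).$$

Then $\mathsf EY_0=0$ by (2). Put

$$\sigma^2=\frac{\mathsf EY_0^2}{\mathsf EN},\qquad J=\tfrac12\min_\zeta\mathsf E\bigl[f''(W)(n+\zeta)^2\bigr],\qquad K=1+J,$$

and let $\zeta^*$ attain the minimum. Finally, define

$$A_1=\mathsf E\bigl[(\phi(W)-\ell)^++\kappa(\phi(W)-\ell)^-\bigr],\qquad A_2=\sigma^2\sqrt{\frac{K}{2(1+\kappa)\rho}} .$$

The *threshold strategy* uses the gain $\gamma=\sqrt{K/(2(1+\kappa)\rho\delta)}$ and an auxiliary process with $\tilde u_0=0$ and

$$\tilde u_t=\tilde u_{t-1}+\delta\,\psi_\lambda(W_t),\qquad \lambda=2\gamma\tilde u_{\tau_k},\qquad \tau_k<t\le\tau_{k+1}.$$

It takes $u_t$ to be the projection of $\tilde u_t$ on $[-\delta^{7/10},\delta^{7/10}]$. Every $\tau_k$ is a correction date, with target $\zeta^*u_{\tau_k}$. Apart from the projection, the price always moves at full speed, and a higher price raises the shortfall needed for a further markup.

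**Theorem 3.** *Let $0<\kappa<\kappa_c$.*

(a) *$g(\delta,\kappa\delta)=g_0+A_1\delta-A_2\delta^{3/2}+o(\delta^{3/2})$, and the threshold strategy is within $o(\delta^{3/2})$ of optimal.*

(b) *Any strategy within $o(\delta^{3/2})$ of optimal has $\langle u^2\rangle=\bigl(A_2/(2K)+o(1)\bigr)\delta^{3/2}$.*

**Proof.** See the Appendix.

The exponent has a simple explanation. With a fixed threshold, the price is a random walk with variance $\sigma^2\delta^2$ per period. Straying a distance $u$ costs about $Ku^2$. Shifting the threshold by $\lambda$ buys a drift of order $\delta\lambda$ at a cost of order $\delta\lambda^2$. These effects balance at $\lambda\asymp\delta^{1/4}$ and $u\asymp\delta^{3/4}$.

Theorems 2(b) and 3(b) show that a restriction meant to steady prices can do the opposite. Keep the markup limit at a small $\delta$, and tighten the markdown limit from a ratio above $\kappa_c$ to one below it. The root mean square distance from $p^*$ then rises from order $\delta$ to order $\delta^{3/4}$. With equal limits, the second regime applies when $\beta>1/2$ and the first when $\beta<1/2$.

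**Remark.** As $\kappa\uparrow\kappa_c$, $A_1\to A_0$. Monotonicity in $\kappa$ therefore gives $g(\delta,\kappa_c\delta)=g_0+A_0\delta+o(\delta)$. We do not determine the next term at the critical ratio.

### 3.3. Limited Markdowns

When markups are free, they can be saved for the largest backlogs. Given a level $w$, the *jump strategy* sets $u_t=\sqrt\delta$ if $W_t>w$, and $u_t=(u_{t-1}-\delta)^+$ otherwise. Every $\tau_k$ is a correction date, with target zero.

**Theorem 4.** *Let $A_3=\pi/(8\eta^2m^2)$.*

(a) *$g(\infty,\delta)=g_0+(A_3+o(1))\,\delta\log^2(1/\delta)$. This is attained by a jump strategy with a suitable level $w\sim\log(1/\delta)/(2\eta)$.*

(b) *Any strategy that attains this expansion has $\langle u^2\rangle=\delta^{1+o(1)}$.*

**Proof.** Consider any strategy, and write $S=\langle u^2\rangle$. Since $v_t\ge-\delta$,

$$u_t^3-u_{t-1}^3=v_t(u_t^2+u_tu_{t-1}+u_{t-1}^2)\ge\tfrac14(v_t^+)^3-\tfrac32\delta(u_t^2+u_{t-1}^2).$$

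Averaging gives $\langle(v^+)^3\rangle\le12\delta S$.

For $w\ge0$ and $\ell=\phi(w)$, we have $(\phi_t-\ell)v_t\le\delta\ell+(\phi_t-\ell)^+v_t^+$. Apply Hölder's inequality with exponents $3/2$ and $3$, together with (1) and Lemma 1(b). By (5), the gain over $g_0$ is at most

$$\delta\phi(w)+C(1+w)^2e^{-2\eta w/3}(\delta S)^{1/3}-S. \tag{7}$$

Maximizing the middle term minus $S/2$ over $S$ bounds (7) by

$$\delta\phi(w)+C(1+w)^3e^{-\eta w}\sqrt\delta-S/2 .$$

Choose $e^{-\eta w}=\sqrt\delta/\log^2(1/\delta)$. By Lemma 1(b), the gain is at most $(A_3+o(1))\delta\log^2(1/\delta)-S/2$. This gives the upper bounds in (a) and (b).

Suppose that $S\le\delta^{1+\nu}$ for a fixed $\nu\in(0,1)$. Choose $e^{-\eta w}=\delta^{1/2-\nu/4}$ in (7). The middle term is then $o(\delta)$, and the gain is at most $((1-\nu/2)^2A_3+o(1))\delta\log^2(1/\delta)$. This proves the lower bound in (b).

It remains to evaluate the jump strategy. Take $w=(1-\nu)\log(1/\delta)/(2\eta)$. Lemma 2 with $s=\sqrt\delta$ gives $\langle u^2+B\rangle=O(\delta)$. Markups occur only when $W_t>w$, and $\langle v^+\rangle=\langle v^-\rangle$. Hence

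$$\langle\phi v\rangle\ge\phi(w)\langle v^-\rangle-\delta\,\mathsf E\phi(W).$$

Let $\omega$ be the probability that a cycle exceeds $w$. By (2) and Hölder's inequality, $\mathsf EN\cdot\mathsf P(W>w)\le(\mathsf EN^j)^{1/j}\omega^{1-1/j}$ for every $j>1$. Thus $\omega\ge\delta^{(1-\nu)/2+o(1)}$ by (1).

Put $M=\lfloor\delta^{-1/2}\rfloor$ and $k=\lfloor M/(2\mathsf EN)\rfloor$. The shortfall dominates a copy restarted from zero. The probability that it stays at or below $w$ for $M$ given consecutive periods is therefore at most $\mathsf P(\tau_k>M)+(1-\omega)^k$, which tends to zero.

Whenever $W_t\le w$ and the level was exceeded in one of the preceding $M$ periods, $v_t=-\delta$. So $\langle v^-\rangle=(1-o(1))\delta$, and the gain is at least $((1-\nu)^2A_3-o(1))\delta\log^2(1/\delta)$. Let $\nu\to0$ slowly. □

## 4. SCARCE CAPACITY

We now ask how fast prices must move to change the order of the profit loss. Let $p_b=a-b$ be the price at which mean demand equals capacity. Call capacity *scarce* if $\max(p_{\min},(a+c)/2)<p_b<p_{\max}$. Without noise, the optimal profit is then $R(p_b)$.

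**Theorem 5.** *Let Assumption 1 hold, let capacity be scarce, and fix $\pi/h$. For all small $h$ and all $\delta^+,\delta^-\in[0,\infty]$,*

$$R(p_b)-g(\delta^+,\delta^-)\ \asymp\ \min\bigl\{h^{1/2},\ h^{2/3}+h\delta^{-1/3}\bigr\},\qquad \delta=\min(\delta^+,\delta^-).$$

*The implied constants do not depend on $h$ or on the limits.*

**Proof.** In this proof, $u_t=p_t-p_b$ and constants do not depend on $h$. The inventory balance is $z_t-z_{t-1}=u_t-i_t-\epsilon_{t-1}$, so $\langle u\rangle=\langle i\rangle$. With $\theta_b=-R'(p_b)>0$, a strategy loses

$$\mathcal L=\limsup_{T\to\infty}\,\langle u^2+\theta_bi+G(z)\rangle$$

relative to $R(p_b)$. Note that $G(z)\asymp h(1+|z|)$.

*Lower bound.* For an integer $j\ge1$,

$$z_{t+2j}-2z_{t+j}+z_t=\sum_{l=t+1}^{t+j}\bigl[(u_{l+j}-u_l)-(i_{l+j}-i_l)-(\epsilon_{l+j-1}-\epsilon_{l-1})\bigr].$$

By the central limit theorem, the sum of the noise terms has mean absolute value at least $\sqrt j/C$. The difference $u_{t+j}-u_t$ averages to zero, and either its positive or its negative part is at most $j\delta$. Its average absolute value is therefore at most $2\min(j\delta,\sqrt{\mathcal L})$. Also $\langle i\rangle\le C\mathcal L$ and $\langle|z|\rangle\le C\mathcal L/h$. Hence

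$$\sqrt j\le C\bigl(\mathcal L/h+j\min(j\delta,\sqrt{\mathcal L})+j\mathcal L\bigr).$$

Take $j=\lceil(2C\mathcal L/h)^2\rceil$. Since $\mathcal L/h$ is bounded away from zero, $j\asymp(\mathcal L/h)^2$, and we obtain

$$1\le C\bigl(\min(\mathcal L^3\delta/h^3,\ \mathcal L^{3/2}/h)+\mathcal L^2/h\bigr).$$

Thus either $\mathcal L\ge h^{1/2}/C$ or $\mathcal L\ge\max(h\delta^{-1/3},h^{2/3})/C$.

*Upper bound.* At the fixed price $p=p_b+\sqrt h$, the bound of Kingman (1962) gives $\mathsf EW^p\le\operatorname{Var}\epsilon/(2\sqrt h)$. The loss is $O(\sqrt h)$.

For $\delta>0$, put $\delta'=\min(\delta,h)$, $j=\lceil(8/\delta')^{2/3}\rceil$ and $s=j^{-1/2}$. Start with $u_0=z_0=0$ and always order $b$. Divide time into blocks of $j$ periods. During a block, move $u$ at speed $\delta'$ to $-s$ if the initial safety stock is nonnegative, and to $s$ otherwise, and then hold it there.

The move takes at most $2s/\delta'\le j/4$ periods. The sum of $u$ over the block therefore opposes the initial safety stock and has magnitude between $\sqrt j/2$ and $\sqrt j$. At the start $t$ of a block,

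$$\mathsf E(z_{t+j}^2-z_t^2)\le-\sqrt j\,\mathsf E|z_t|+j(1+\operatorname{Var}\epsilon).$$

Summing over blocks gives $\langle|z|\rangle\le C\sqrt j$. So $\mathcal L\le1/j+Ch\sqrt j\le Ch(\delta')^{-1/3}$, which is of order $h^{2/3}+h\delta^{-1/3}$. □

A speed of order $h$ thus suffices for the order of loss of unrestricted pricing. At speeds of order $h^{3/2}$ or less, no strategy improves on the order of loss of a fixed price. Only the smaller limit affects the order, so freedom in one direction cannot replace freedom in the other.

## APPENDIX

**Proof of Lemma 1.** (a) Optimality of $z^*$ gives $\mathsf Ef'(W)=0$. By (2), $\mu(0)=0$, and likewise $\phi(0)=0$. Conditioning on the first step then gives (3).

We have the representation $W^p=\max_{j\ge0}\sum_{l=0}^{j-1}(\xi_{-l}-(p-p^*))$. At $p=p^*$, the maximizer is almost surely unique and equals $n$. Differentiating in $p$, by dominated convergence, gives $R'(p^*)+\mathsf E[nf'(W)]=0$. On the other hand, the Markov property gives

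$$\mathsf E\sum_{t=1}^{N-1}\mu(W_t)=\mathsf E\sum_{t=1}^{N-1}\sum_{l=t}^{N-1}f'(W_l)=\mathsf E\sum_{l<N}l\,f'(W_l).$$

By (2), $\theta=\mathsf E[nf'(W)]=-R'(p^*)$.

(b) The walk undershoots zero by at most $b$. Optional stopping, applied to the walk and to its square, gives

$$\mathsf E_wN=w/m+O(1),\qquad \mathsf E_w\sum_{t<N}W_t=w^2/(2m)+O(1+w).$$

The function $f'$ is bounded and equals $\pi$ on $[w_0,\infty)$, where $w_0=z^*-\epsilon_{\min}$. Since $\mathsf Ef'(W)=0$, we have $w_0>0$. The expected number of visits to $[0,w_0)$ before $N$ is at most $\mathsf E_{w_0}N$. Thus $\mu(w)=\pi\mathsf E_wN+O(1)$. Substituting this in the definition of $\phi$ gives the second estimate.

(c) Drive the shortfalls $W_t^w$, $w\ge0$, by the same noise. They are ordered, and two of them coincide once the larger reaches zero. Iterating (3) gives

$$\mu(w)-\mu(w')=\sum_{t\ge0}\mathsf E\bigl[f'(W_t^w)-f'(W_t^{w'})\bigr].$$

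The same formula holds for $\phi$, with $\mu$ in place of $f'$. The map $w\mapsto W_t^w$ is Lipschitz, with derivative $\mathbf 1\{t<N\}$ almost everywhere. By Fubini's theorem, $\mu$ and $\phi$ are the integrals from zero of

$$\mu'(w)=\mathsf E_w\sum_{t<N}f''(W_t),\qquad \phi'(w)=\mathsf E_w\sum_{t<N}\mu'(W_t).$$

These are continuous by dominated convergence, because $N$ is almost surely locally constant in $w$. They are positive because $f''>0$ on $[0,w_0)$ and the walk can descend into $(0,w_0)$ by small steps. Finally, the density of $W$ at $w>0$ is $\mathsf Eq(w-W+m)$, which is continuous and positive. □

**Proof of Lemma 2.** Let $I_k=\min(i^0,b-i^0)>0$, evaluated at the $k$th correction date. By (4), the order on that date can shift $\Delta$ by any amount in $[-I_k,I_k]$. Hence $r_k\le(r_{k-1}+sL_k^2-I_k)^+$. It follows that $r_k$ is stochastically smaller than

$$M=\sup_{j\ge0}\sum_{l\le j}(sL_l^2-I_l).$$

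Fix $s_0>0$ with $s_0\mathsf EL_1^2<\mathsf EI_1$. Let $j^*$ be the last index at which $\sum_{l\le j}(s_0L_l^2-I_l)>0$, or zero if there is none. Put $Z=\sum_{l\le j^*}L_l^2$. The summands have negative mean and all moments finite, so $j^*$ and $Z$ have all moments finite. For $s\le s_0$, we have $M\le(sZ-I_1)^+$.

The event $I_1\le x$ requires $W_{t-1}+\xi_t$ to fall in one of two intervals of length $x$ at $t=L_1$. Summing over $t$ gives $\mathsf P(I_1\le x)\le2x\|q\|_\infty\mathsf EL_1$. Therefore

$$\mathsf EM^2\le s^2(\mathsf EZ^4)^{1/2}\bigl[\mathsf P(I_1\le\sqrt s)+\mathsf P(Z>s^{-1/2})\bigr]^{1/2}=O(s^{9/4}).\qquad\square$$

The proof of Theorem 3 needs one more lemma. It bounds the cost of a displaced price under any ordering decisions. Fix $\chi>0$. For a cycle that we relabel to start at period 0, put

$$H=\sum_{t=0}^{N-1}(\chi u_t^2+B_t+\mu_ti_t).$$

**Lemma 3.** *Fix $\kappa<\infty$ and $\nu>0$. There is $r>0$ such that, whenever $\delta/r\le|u_0|\le r$, every $\Delta_0$ and every strategy obeying the limits $(\delta,\kappa\delta)$ satisfy*

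$$\mathsf EH\ge(\chi+J-\nu)\,\mathsf EN\,u_0^2 .$$

**Proof.** Otherwise the bound fails along a sequence of one-cycle problems, all driven by the same noise, with $u_0\to0$, $\delta/u_0\to0$ and $\Delta_0/u_0\to\zeta\in[-\infty,\infty]$.

If $\zeta$ is infinite, then $B_0/u_0^2\to\infty$, because $f$ is convex and $f''(0)>0$. This is a contradiction, so $\zeta$ is finite.

Fix a path of the noise, and any subsequence along which $H/u_0^2$ stays bounded. For $0<t<N$ we have $\mu_t>0$, so $i_t=O(u_0^2)$. Also $i_t^0=0$ and $u_t/u_0\to1$. By (4), $\Delta_t/u_0\to\zeta+t$. Taylor's theorem now gives, on every path,

$$\liminf H/u_0^2\ge\sum_{t<N}\bigl[\chi+\tfrac12f''(W_t)(\zeta+t)^2\bigr].$$

By Fatou's lemma and (2), $\liminf\mathsf EH/u_0^2\ge(\chi+J)\mathsf EN$, a contradiction. □

**Proof of Theorem 3.** Put $d_t=v_t-\delta\psi_0(W_t)$. Then $|d_t|\le(1+\kappa)\delta$ and $(\phi_t-\ell)d_t\le0$. Since $A_1=\mathsf E(\phi(W)-\ell)\psi_0(W)$, identity (5) shows that a strategy falls short of $g_0+A_1\delta$ by the *loss*

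$$\langle|\phi-\ell||d|+u^2+B+\mu i\rangle .$$

We charge the first term to periods $1,\dots,N$ of a cycle, and the other terms to periods $0,\dots,N-1$. For either choice of sign, as $\lambda\downarrow0$, both

$$\mathsf E\bigl[(\lambda-|\phi(W)-\ell|)^+;\ \pm(\phi(W)-\ell)>0\bigr]\quad\text{and}\quad \mathsf E\bigl[|\phi(W)-\ell|;\ 0<\pm(\phi(W)-\ell)\le\lambda\bigr] \tag{8}$$

equal $(\rho/2+o(1))\lambda^2$.

*Step 1: a lower bound on the loss.* We show that for each fixed $\chi>0$, uniformly over strategies,

$$\langle|\phi-\ell||d|+\chi u^2+B+\mu i\rangle\ge\Bigl(A_2\sqrt{(\chi+J)/K}-o(1)\Bigr)\delta^{3/2}. \tag{9}$$

Fix $\nu\in(0,(\chi+J)/2)$, and put

$$\hat\gamma=\sqrt{\frac{\chi+J-2\nu}{2(1+\kappa)\rho\delta}},\qquad s=\delta^{3/5}.$$

Let $F(u)=\hat\gamma u^2$ on $[-s,s]$, extended linearly to a differentiable convex function.

Condition on the history at the start of a cycle. Write $u=u_0$, $\bar u=\min(|u|,s)$ and $\lambda=|F'(u)|=2\hat\gamma\bar u$. Then $\lambda=O(\delta^{1/10})$. The price change over the cycle is $V=\delta Y_0+\sum_{t=1}^Nd_t$. We claim that, uniformly in the starting state and the strategy,

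$$\mathsf E\Bigl[H+\sum_{t=1}^N|\phi_t-\ell||d_t|+F(u+V)-F(u)\Bigr]\ge\hat\gamma\delta^2\mathsf EY_0^2-o(\delta^{3/2}). \tag{10}$$

The sign and size of $d_t$ imply, for every $y\ge0$,

$$\begin{aligned}|\phi_t-\ell||d_t|+F'(u)d_t-y|d_t|\ge-(1+\kappa)\delta\Bigl[&(\lambda-|\phi_t-\ell|)^+\mathbf 1\{u(\phi_t-\ell)>0\}\\&+y\,\mathbf 1\{|\phi_t-\ell|\le\lambda+y\}\Bigr].\end{aligned} \tag{11}$$

By (2) and (8), the first term on the right, summed over the cycle, has expectation $-(\chi+J-2\nu+o(1))\mathsf EN\,\bar u^2$.

If $|u|\ge\delta^{9/10}$ and $\delta$ is small, then $\mathsf EH\ge(\chi+J-\nu)\mathsf EN\,\bar u^2$. This follows from Lemma 3 when $|u|\le r$, and from $H\ge\chi r^2$ otherwise. If $|u|<\delta^{9/10}$, then $\bar u^2\le\delta^{9/5}$. In all cases, $\mathsf EH$ plus the expectation just computed is at least

$$\tfrac12\nu\bar u^2-O(\delta^{9/5}). \tag{12}$$

Suppose first that $|u|\ge s/2$. Use $F(u+V)-F(u)\ge F'(u)V$, $\mathsf EY_0=0$, and (11) with $y=0$. The left side of (10) is then at least (12), which is of order $\delta^{6/5}$. So (10) holds.

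Suppose next that $|u|<s/2$. Then

$$F(u+V)-F(u)\ge F'(u)V+\hat\gamma V^2-\hat\gamma V^2\mathbf 1\{|V|>s/2\}.$$

The last term has expectation $o(\delta^{3/2})$, because $|V|\le(1+\kappa)\delta N$. Moreover, $\hat\gamma V^2\ge\hat\gamma\delta^2Y_0^2-y\sum_t|d_t|$ with $y=2\hat\gamma\delta|Y_0|$. Apply (11) with this $y$. Its second term costs at most

$$2(1+\kappa)\hat\gamma\delta^2\,\mathsf E\Bigl[|Y_0|\sum_{t=1}^N\mathbf 1\{|\phi_t-\ell|\le\lambda+y\}\Bigr].$$

This is $o(\delta^{3/2})$ by dominated convergence, since $\hat\gamma\delta^2=O(\delta^{3/2})$, $\lambda+y\to0$ and $\mathsf P(\phi(W)=\ell)=0$. Together with (12), this proves (10).

Sum (10) over cycles. The $F$ terms telescope, and $F$ is bounded on the price range. Dividing by $\mathsf EN$ gives the lower bound $\hat\gamma\delta^2\sigma^2-o(\delta^{3/2})$ per period. Letting $\nu\to0$ proves (9).

*Step 2: the loss of the threshold strategy.* Put $X_k=\tilde u_{\tau_k}$ and $s=\delta^{7/10}$. Given $X_k$, the increment $X_{k+1}-X_k$ is distributed as $\delta Y_\lambda$, with $\lambda=2\gamma X_k$. By (2),

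$$\mathsf EY_\lambda=-(1+\kappa)\,\mathsf EN\,\bigl[\mathsf P(\phi(W)\le\ell+\lambda)-\mathsf P(\phi(W)\le\ell)\bigr].$$

This has the sign of $-\lambda$ and magnitude at least $\min(|\lambda|,1)/C$. As $\lambda\to0$, it equals $-(1+\kappa)\mathsf EN(\rho+o(1))\lambda$, and $\mathsf EY_\lambda^2\to\mathsf EY_0^2$.

Let $x=X_k/\delta^{3/4}$, so that $|\lambda|\asymp\delta^{1/4}|x|$. Since $|Y_\lambda|\le(1+\kappa)N$, Taylor's theorem gives

$$\mathsf E\cosh(x+\delta^{1/4}Y_\lambda)-\cosh x\le\delta^{1/2}\bigl[C\cosh x-C^{-1}|\sinh x|\min(|x|,\delta^{-1/4})\bigr].$$

For small $\delta$, the right side is at most $\delta^{1/2}(C'-\cosh x)$, with a constant $C'$. By induction,

$$\sup_k\mathsf E\cosh(X_k/\delta^{3/4})\le C. \tag{13}$$

We have $U_k\le(1+2|\zeta^*|)sL_k^2$. Lemma 2 therefore gives $\mathsf Er_k^2=O(\delta^{63/40})=o(\delta^{3/2})$.

Call a cycle irregular if $|X_k|>s/2$ or $(1+\kappa)\delta N>s/2$. By (13), the probability of this event is smaller than any power of $\delta$. The loss in a cycle is at most $1+r_k$ times a polynomial in $N$. By Cauchy–Schwarz, irregular cycles contribute less than any power of $\delta$. In the remaining cycles, $u=\tilde u$ and $|\lambda|=O(\delta^{1/5})$.

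Let $\bar X$ be any limit point of the Cesàro means of $\mathsf EX_k^2$. By (13), $\bar X=O(\delta^{3/2})$. Averaging the relation $\mathsf E[X_{k+1}^2-X_k^2\mid X_k]=2\delta X_k\mathsf EY_\lambda+\delta^2\mathsf EY_\lambda^2$ over $k$ gives

$$\bar X=(1+o(1))\frac{\delta\sigma^2}{4\gamma(1+\kappa)\rho}=(1+o(1))\frac{A_2}{2K}\,\delta^{3/2}. \tag{14}$$

In a regular cycle, $d_t\ne0$ only when $\phi_t$ lies between $\ell$ and $\ell+\lambda$, and then $|d_t|=(1+\kappa)\delta$. By (2) and (8), the expected sum of $|\phi_t-\ell||d_t|$ over the cycle is

$$(1+\kappa)\delta\,\mathsf EN\,(\rho/2+o(1))\,4\gamma^2\mathsf EX_k^2+o(\delta^{3/2})=K\,\mathsf EN\,\mathsf EX_k^2+o(\delta^{3/2}).$$

Also, $j$ periods into a regular cycle,

$$u_t=X_k+O(\delta N),\qquad \Delta_t=(\zeta^*+j)X_k+O(r_k+\delta N^2).$$

The pair $(X_k,r_k)$ is independent of the cycle's noise, and $f''$ is bounded and continuous. Taylor's theorem, dominated convergence and Cauchy–Schwarz show that the expected sum of $u_t^2+B_t$ is $(1+J)\mathsf EN\,\mathsf EX_k^2+o(\delta^{3/2})$.

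Since $\mu_ti_t=0$, the loss per period is $2K\bar X+o(\delta^{3/2})$. By (14), this is $(A_2+o(1))\delta^{3/2}$. Together with (9) for $\chi=1$, it proves (a).

*Step 3: dispersion.* Suppose a strategy has loss $(A_2+o(1))\delta^{3/2}$. Subtracting this from (9) gives

$$(\chi-1)\langle u^2\rangle\ge A_2\Bigl(\sqrt{1+(\chi-1)/K}-1-o(1)\Bigr)\delta^{3/2}.$$

Divide by $(\chi-1)\delta^{3/2}$, let $\delta\to0$, and then let $\chi\to1$ from each side. This proves (b). □
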